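# Bias of the Bayesian-mean decoder with rough tuning curves: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In encoding-decoding models of perception, the bias of the Bayesian mean is predicted from the prior and from the Fisher information of the encoding. We determine how much smoothness this prediction requires. We consider a bounded, one-dimensional stimulus with a smooth, positive prior. It is encoded by $n$ independent signals that satisfy moment and identifiability conditions and have a smooth Fisher information. If the scores of the signals are Hölder continuous in mean square, with exponent $\alpha\in(0,1)$, the error in the prediction is $O(n^{-1/2-\alpha})$, and this rate is attained. The prediction, which is of order $1/n$, is thus valid whenever $\alpha>1/2$. Below this threshold, the bias is arbitrary. Given the prior, the Fisher information, and any measurable function $\beta$, we construct twenty Gaussian or Poisson neurons that have exactly this Fisher information, and for which $n$ observations yield the bias $\beta(x)/n+o(1/n)$ at almost every stimulus $x$. Their tuning curves are increasing, do not depend on $n$, and have slopes that are Hölder continuous with every exponent below $1/2$. The variance keeps its usual asymptotic value. In particular, a code that is efficient for a task can have, at almost every stimulus, the opposite of the bias predicted for that task.

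## 1 Introduction

A Bayesian observer who estimates a stimulus from noisy internal signals makes systematic errors. Prat-Carrabin and Woodford [1] show that, when the signals are numerous and independent, the bias and the variance of the Bayesian mean are approximately

$$
b(x)=\frac1{I(x)}\left[\frac{\pi'(x)}{\pi(x)}-\frac{I'(x)}{I(x)}\right]
\qquad\text{and}\qquad v(x)=\frac1{I(x)}, \tag{1}
$$

where $\pi$ is the prior and $I$ the Fisher information. Efficient coding gives $I\propto\pi^\gamma$, with an exponent set by the task. Equation (1) then predicts a bias towards probable stimuli in estimation ($\gamma=2/3$), and an 'anti-Bayesian' bias [2] in discrimination ($\gamma=4/3$ or $2$). It also yields Wei and Stocker's law [3], in the form $b=\frac{\gamma-1}{\gamma}v'$. Hahn and Wei [4] obtain a similar decomposition for other loss functions.

These predictions are useful because the individual tuning curves do not appear in them. Their derivation, however, differentiates the log-likelihood at least four times [1]. In statistics, where the bias formula goes back to Hartigan [5] (see also [6]), a recent treatment of non-identically distributed data assumes three continuous derivatives [7]. Yet the Fisher information involves only one derivative, and essentially no more is needed for the variance [8]. The difference may matter for neural codes. Population responses in visual cortex have been reported to lie near the limit of differentiability [9], although this estimate is debated [10].

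Here, we find how far Eq. (1) extends, for a bounded stimulus and under the conditions listed in Section 2. It holds with anything more than one and a half derivatives. With anything less, a fixed population with a prescribed Fisher information can have any limiting bias, outside a null set of stimuli. We also obtain the exact worst-case order of the error between one and two derivatives, and a corrected formula that holds with anything more than $4/3$ derivatives. To our knowledge these results are new.

The mechanism comes from geometry. Prescribing the Fisher information amounts to prescribing the speed of a curve, and Nash [11] showed that fine spirals can add length to a curve while barely moving it. De Lellis and Inauen [12] prove that $C^{1,1/2}$ is the critical regularity for an isometric embedding to induce the Levi-Civita connection, which in one dimension is $I'/2I$. Theirs is the closest result we know. It concerns no estimator, and its counterexample exhibits the failure along the boundary of a spherical cap. Our upper bound rests on a statistical counterpart of the quadratic estimates of Refs. [13, 14]. Our example combines Nash's spirals with the idea behind Lusin's theorem that every measurable function is almost everywhere a derivative [15].

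## 2 Bias and variance under rough encodings

The stimulus $x$ lies in $[0,1]$, and the prior $\pi$ is positive and twice continuously differentiable on this interval. The representation consists of $n$ independent signals $r_i$ with positive densities $f_i(r_i|x)$. Each log-likelihood, $L_i(x)=\ln f_i(r_i|x)$, is continuously differentiable, and its derivative is the score. We write $\mathbb E_x$ for the expectation given $x$, and $b^*(x)$ and $v^*(x)$ for the true bias and variance of the Bayesian mean, $\hat x=\mathbb E[x|r]$.

Besides the Fisher information, $I(x)=\sum_i\mathbb E_xL_i'(x)^2$, we use a measure of the discriminability of two stimuli,

$$
D(y,z)=4\sum_i\int\Big(\sqrt{f_i(r|y)}-\sqrt{f_i(r|z)}\Big)^2dr .
$$

We make three assumptions, with positive constants that do not depend on $n$, $i$, $x$ or $y$.

- **(A1) Moments.** The variable $M_i=\sup_y|L_i'(y)|$ satisfies $\mathbb E_xM_i^p\le C_p$ for every $p\ge1$.
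- **(A2) Identifiability.** $D(x,y)\ge c\,n(x-y)^2$.
- **(A3) Smooth Fisher information.** $I$ is twice continuously differentiable, $I\ge cn$, and $|I'|+|I''|\le Cn$.

For $0<\alpha<1$, we say that an encoding is *of class $\alpha$* if it satisfies (A1)–(A3) and

$$
\sum_i\mathbb E_x\big(L_i'(y)-L_i'(x)\big)^2\le C\,n\,|y-x|^{2\alpha}. \tag{2}
$$

The posterior has a width of about $\nu=I(x)^{-1/2}$. We look at a function $F$ of two stimuli on this scale by setting $F_\nu(u,w)=F(x+\nu u,x+\nu w)$, and $F_\nu=0$ if either stimulus is outside $[0,1]$. Let $Z_0,Z_1,Z_2$ be independent standard normal variables, let $U_j=Z_0+Z_j$, and define

$$
\mathcal B[G]=\tfrac12\,\mathbb E\big[Z_1\big(G(U_1,U_2)-G(0,U_1)\big)\big].
$$

This functional measures left-right asymmetry. A change of signs and a computation of Gaussian moments give

$$
\mathcal B[G]=0\ \text{ if }\ G(-u,-w)=G(u,w),
\qquad
\mathcal B\big[(u+w)(u-w)^2\big]=\tfrac12(2-6)=-2. \tag{3}
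$$

**Theorem 1.** *For an encoding of class $\alpha\in(0,1)$, uniformly on compact subsets of $(0,1)$,*

$$
b^*(x)=b(x)+O\big(n^{-1/2-\alpha}\big)\qquad\text{and}\qquad v^*(x)=\frac{1+o(1)}{I(x)}. \tag{4}
$$

*Moreover, for every $\varepsilon>0$,*

$$
b^*(x)=\frac{1}{I(x)}\frac{\pi'(x)}{\pi(x)}+\nu\,\mathcal B[D_\nu]+O(\mathcal R_n),
\qquad \mathcal R_n=n^{\varepsilon}\big(n^{-(1+3\alpha)/2}+n^{-1-\alpha/2}\big). \tag{5}
$$

Equation (1) is thus accurate to $o(1/n)$ when $\alpha>1/2$, and Eq. (5) when $\alpha>1/3$. The latter shows that the effect of the encoding comes from the asymmetry of discriminability across one posterior width. The derivative of the Fisher information is a proxy for this asymmetry.

We outline the argument here; all proofs are in the Supplementary Materials. Across one posterior width, the log-likelihood departs from a parabola by a random amount of order $n^{-\alpha/2}$. This alone would bound the bias by $n^{-(1+\alpha)/2}$, which exceeds $1/n$ for every $\alpha<1$. But the scores at nearby stimuli have nearly the same variance, by (A3), so their difference is nearly uncorrelated with either of them. The departure therefore affects the bias only through its square, and the exponent $\alpha$ is doubled.

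## 3 Efficient codes with an arbitrary bias

### 3.1 Codes with a prescribed Fisher information

Let $I_1$ be a positive, twice continuously differentiable function on $[0,1]$, for instance a multiple of $\pi^\gamma$. Given continuous 'angles' $\theta:[0,1]\to[-\frac12,\frac12]^d$, we define $2d$ increasing transducers by $\mu_j(0)=1$ and

$$
\big(\mu_{2j-1}',\ \mu_{2j}'\big)=\sqrt{\frac{I_1}{2d}}\ \big(\cos\theta_j-\sin\theta_j,\ \cos\theta_j+\sin\theta_j\big). \tag{6}
$$

One signal is the vector of responses of $2d$ independent neurons. Either every response is Gaussian with mean $\mu_j(x)$ and unit variance, or every response is Poisson with mean $\mu_j(x)^2/4$. The representation consists of $n$ independent copies of this signal. In both cases, whatever the angles,

$$
I(x)=n\,|\mu'(x)|^2=n\,I_1(x).
$$

Equation (1) thus makes the same prediction for all these codes: $b=b_1/n$, where $b_1=(\pi'/\pi-I_1'/I_1)/I_1$.

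### 3.2 Codes with a prescribed bias

**Theorem 2.** *Let $\pi$ and $I_1$ be as above, and let $\beta:[0,1]\to\mathbb R$ be measurable. There is a code of the form (6), with twenty neurons and independent of $n$, that is of class $\alpha$ for every $\alpha<1/2$ and satisfies*

$$
\lim_{n\to\infty}n\,b^*(x)=\beta(x)\quad\text{for almost every }x .
$$

*Its Fisher information is exactly $nI_1$, and $n\,v^*(x)\to1/I_1(x)$ for every $x\in(0,1)$. The angles can be taken uniformly as small as desired.*

The angles in this example are a sum of spirals of increasing frequency. A spiral much finer than the posterior width takes up a share of the Fisher information, but does not help the decoder. The total wasted share tends to zero as $n$ grows, which leaves the variance unaffected. Its *slope*, however, can be held at any value, and the bias responds to this slope. In class $\alpha$ the wasted share can be of order $\nu^{2\alpha}$, so its slope across one posterior width can be of order $\nu^{2\alpha-1}$. This explains the threshold.

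The efficient-coding problems of Ref. [1] depend on the encoding only through $I$, so with $I_1\propto\pi^\gamma$ these codes solve them exactly. Choosing $\beta=-b_1$ reverses the predictions. At almost every stimulus where $\pi'\ne0$, and for all large $n$, the code optimized for estimation is then anti-Bayesian, and the codes optimized for discrimination are attracted to probable stimuli. Choosing $\beta$ proportional to $(1/I_1)'$ gives Wei and Stocker's law with any coefficient, for any task.

Merely requiring the tuning curves to be smooth does not remove the effect over finite ranges of $n$. Suppose that $I_1$ is infinitely differentiable, and let $\varepsilon>0$. There is an $n_0$ such that, for every $n_1$, some code of the form (6) with infinitely differentiable tuning curves satisfies $|nb^*-\beta|\le\varepsilon$ for all $n_0\le n\le n_1$, outside a set of stimuli of measure at most $\varepsilon$ (Section C.3).

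## 4 Behavior of the Bayesian mean with different degrees of smoothness

The error bound in Theorem 1 cannot be improved for any exponent.

**Theorem 3.** *Let $\pi$ and $I_1$ be as above, and let $0<\alpha<1$. There is a code of the form (6), with two neurons, independent of $n$ and of class $\alpha$, such that for almost every $x$*

$$
\limsup_{n\to\infty}\ n^{1/2+\alpha}\big(b^*(x)-b(x)\big)\ge\frac{\kappa}{\sqrt{I_1(x)}},
\qquad
\liminf_{n\to\infty}\ n^{1/2+\alpha}\big(b^*(x)-b(x)\big)\le-\frac{\kappa}{\sqrt{I_1(x)}},
$$

*where $\kappa=\frac18(4e^{-1}-1-4e^{-3}-3e^{-4})\approx0.027$.*

In particular, Eq. (1) can fail at the critical exponent, $\alpha=1/2$. The failure is milder there than in Theorem 2. The usual orthogonality property of the Bayesian mean implies, for an encoding of any class and any smooth $\phi$ compactly supported in $(0,1)$, that

$$
\int\phi(x)\,\pi(x)\,n\big(b^*(x)-b(x)\big)\,dx\to0 . \tag{7}
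$$

When $\alpha=1/2$, the quantity $n(b^*-b)$ is locally bounded, by Eq. (4). If it converges almost everywhere, its limit must therefore be zero. Hence Theorem 2 does not extend to $\alpha=1/2$. Table 1 collects the three regimes.

**Table 1: The smoothness of the encoding decides whether the Fisher information determines the bias.** In all cases $v^*\sim1/I$.

| Class | Worst-case order of $b^*-b$ | Behavior of $n(b^*-b)$ |
|---|---|---|
| $1/2<\alpha<1$ | $n^{-1/2-\alpha}\ll1/n$ | tends to zero at every interior stimulus |
| $\alpha=1/2$ | $1/n$ | may oscillate; zero is the only possible a.e. limit |
| $0<\alpha<1/2$ | $n^{-1/2-\alpha}\gg1/n$ | every real measurable function is a possible a.e. limit |

## 5 Discussion

The Fisher information is known to misjudge the accuracy of a code when few spikes are available [16]. The failure exhibited here is of another kind. It persists as the number of signals grows, and it occurs while the Fisher information predicts the variance correctly. The two approximations in Eq. (1) therefore have different domains of validity, and agreement with the second does not imply the first.

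Our examples do not contradict Ref. [1], whose smoothness assumptions exclude them. They are also compatible with the result of that paper that the bias cannot be globally anti-Bayesian at a given noise level. Equation (7) shows that the anomaly in Theorem 2 is offset, on average, by larger biases on a set of stimuli of vanishing probability. Almost every stimulus eventually escapes this set.

Theorem 1 needs fewer derivatives of the likelihood than the expansions cited above, but it assumes a bounded, one-dimensional stimulus and moments of all orders. The examples are asymptotic and deliberately constructed. We have not minimized the number of neurons, and we do not claim that cortical codes resemble them. They show that inferring the direction of a bias from the task requires a quantitative assumption on the tuning curves, in addition to efficiency and to Bayesian decoding.

---

# Supplementary Materials

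## A Asymptotic approximations

Here we prove Theorem 1 and Eq. (7). Fix $x\in[0,1]$; expectations and the norms $\|\cdot\|_p$ are taken given $x$. By (A1) and (A3), $\nu$ is of order $n^{-1/2}$.

Let $\delta=n^{-\alpha/2}$ and $T=n^\eta$, where $\eta>0$ is small, depending on $\alpha$ and $\varepsilon$. We write $\tilde O(t)$ for a quantity bounded by $CT^Nt$, where the exponent $N$ is absolute. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Let $J=\{u:x+\nu u\in[0,1]\}$ and $J_T=J\cap[-T,T]$. Define

$$
\Lambda_i(u)=L_i(x+\nu u)-L_i(x),\qquad s_i=\nu L_i'(x),\qquad \rho_i(u)=\Lambda_i(u)-us_i,
$$

with sums $\Lambda=\sum_i\Lambda_i$ and $S=\sum_is_i$. Assumption (A1) justifies differentiating under the integral sign, so $\mathbb Es_i=0$ and $\mathbb ES^2=1$. The posterior density of $u$ is proportional to $e^{Su-u^2/2+R(u)}$, where

$$
R(u)=\sum_i\rho_i(u)+\frac{u^2}2+\ln\frac{\pi(x+\nu u)}{\pi(x)} .
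$$

Its mean is $m=(\hat x-x)/\nu$.

### A.1 Moments of the log-likelihood

Let $u,w\in J_T$. We have $\rho_i(u)=\nu\int_0^u\big(L_i'(x+\nu t)-L_i'(x)\big)dt$. Thus, by (A1) and Eq. (2),

$$
|\Lambda_i|,\ |\rho_i|\le2T\nu M_i,\qquad \sum_i\mathbb E\rho_i(u)^2=\tilde O(\delta^2). \tag{8}
$$

We expand two exact relations to third order in $\Lambda_i(u)$ and $\Lambda_i(w)$:

$$
\mathbb Ee^{\Lambda_i(u)}=1,\qquad D_\nu(u,w)=4\sum_i\mathbb E\big(e^{\Lambda_i(u)/2}-e^{\Lambda_i(w)/2}\big)^2 .
$$

The Taylor polynomial of $4(e^{s/2}-e^{t/2})^2$ is $(s-t)^2+\frac12(s+t)(s-t)^2$. Each remainder is at most $C(T\nu M_i)^4(1+e^{\Lambda_i(u)}+e^{\Lambda_i(w)})$. Its expectation is $\tilde O(\nu^4)$, by (A1) applied at the three stimuli $x$, $x+\nu u$ and $x+\nu w$.

The first relation gives $\mathbb E\Lambda_i=\tilde O(\nu^2)$, so second moments can be replaced by covariances at a total cost $\tilde O(\nu^2)$. In the cubic terms we replace $\Lambda_i(u)$ by $us_i$, and $\Lambda_i(w)$ by $ws_i$. By Cauchy–Schwarz and Eq. (8), $\sum_i\mathbb E|\rho_i|(T\nu M_i)^2=\tilde O(\nu\delta)$, which bounds the cost. With $\tau=\sum_i\mathbb Es_i^3=O(\nu)$, we obtain

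$$
\mathbb E\Lambda(u)=-\tfrac12\operatorname{Var}\Lambda(u)-\tfrac\tau6u^3+\tilde O(\nu\delta), \tag{9}
$$

$$
D_\nu(u,w)=\operatorname{Var}\big(\Lambda(u)-\Lambda(w)\big)+\tfrac\tau2(u+w)(u-w)^2+\tilde O(\nu\delta). \tag{10}
$$

Let $\bar R(u)=\mathbb ER(u)$, $\sigma(u)=\operatorname{Cov}(S,R(u))$, and $\Sigma(u,w)=\operatorname{Cov}(R(u),R(w))$. The covariance of $\Lambda(u)$ and $\Lambda(w)$ is

$$
V(u,w)=uw+u\sigma(w)+w\sigma(u)+\Sigma(u,w), \tag{11}
$$

and Eq. (9) becomes

$$
\bar R(u)=\nu\frac{\pi'(x)}{\pi(x)}u-u\sigma(u)-\tfrac12\Sigma(u,u)-\tfrac\tau6u^3+\tilde O(\nu\delta). \tag{12}
$$

Equation (8) gives $\Sigma=\tilde O(\delta^2)$. The key point is that $\sigma$ is also much smaller than $\delta$. With $y=x+\nu t$, polarization gives

$$
\sigma(u)=\frac{\nu^2}2\int_0^u\sum_i\mathbb E_x\Big[L_i'(y)^2-L_i'(x)^2-\big(L_i'(y)-L_i'(x)\big)^2\Big]dt .
$$

Since $\partial_sf_i(r_i|s)=L_i'(s)f_i(r_i|s)$, we have $|\mathbb E_xL_i'(y)^2-\mathbb E_yL_i'(y)^2|\le C_3|y-x|$. The first two terms thus sum to $I(y)-I(x)+O(n|y-x|)$, which is $O(n|y-x|)$ by (A3). The third is bounded by Eq. (2). Together with Eq. (12), this yields

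$$
\sigma,\ \Sigma,\ \bar R=\tilde O(\delta^2+\nu). \tag{13}
$$

### A.2 Concentration of the posterior

This step follows the method of Ref. [8]. Rosenthal's inequality [17] states that, for independent centered variables and $p\ge2$,

$$
\Big\|\sum_iX_i\Big\|_p\le C_p\Big[\Big(\sum_i\mathbb EX_i^2\Big)^{1/2}+\Big(\sum_i\mathbb E|X_i|^p\Big)^{1/p}\Big].
$$

It gives $\|S\|_p\le C_p$. Applied to the derivative of $R-\bar R$, it gives the bound $C_p(T\delta+\nu n^{1/p})$. As $\alpha<1$, the norm of this derivative is $\tilde O(\delta)$ for large $p$, and hence for every $p$. Integrating over $J_T$ and using Eq. (13), we find that $R^*=\sup_{J_T}|R|$ satisfies $\|R^*\|_p=\tilde O(\delta)$ for every $p$. By Markov's inequality, outside an event of negligible probability,

$$
R^*\le1,\qquad |S|\le T/2,\qquad \sup_J|\Lambda'|\le\nu\sum_iM_i\le n . \tag{14}
$$

By (A2), $\mathbb Ee^{\Lambda(u)/2}\le e^{-D_\nu(0,u)/8}\le e^{-c'u^2}$ on $J$, for some $c'>0$. The integral of $e^{\Lambda/2}$ over $J\cap\{|u|>T-1\}$ thus has expectation at most $Ce^{-c'T^2/2}$. If Eq. (14) holds and $\Lambda$ exceeds $-c'T^2/4$ somewhere on $J\setminus J_T$, this integral is at least $n^{-1}e^{-1/2-c'T^2/8}$. That has negligible probability.

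Let $\Omega$ be the event that Eq. (14) holds and that $\Lambda\le-c'T^2/4$ on $J\setminus J_T$. On $\Omega$, the function $e^{Su-u^2/2+R}$ has mass at least $c/T$ on $J\cap[-1/T,1/T]$, and negligible mass outside $J_T$. Restricting the posterior to $J_T$ therefore changes $m$ negligibly. The complement of $\Omega$ has negligible probability, and $|m|\le1/\nu$ always. In particular,

$$
\mathbb E|m|^3=\tilde O(1),\quad\text{uniformly in }x\in[0,1]. \tag{15}
$$

### A.3 Expansion and variance of the Bayesian mean

Now let $x$ lie in a compact subset of $(0,1)$, so that $J_T=[-T,T]$ for large $n$. We redefine $R$ as zero outside this interval, and likewise $\bar R$, $\sigma$ and $\Sigma$. Let $\langle\cdot\rangle$ denote the average over $u\sim N(S,1)$. On $\Omega$, this distribution has negligible tails outside $[-T,T]$. Hence, on $\Omega$ and up to a negligible term,

$$
m-S=\frac{\langle(u-S)e^R\rangle}{\langle e^R\rangle}
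=\langle(u-S)R\rangle+\tfrac12\langle(u-S)R^2\rangle-\langle(u-S)R\rangle\langle R\rangle+O(R^{*3}). \tag{16}
$$

It follows that $\|m-S\|_2=\tilde O(\delta)$. Thus $\mathbb Em^2\to1$ and $\operatorname{Var}m\to1$, which is the statement on the variance in Eq. (4). The terms on the right of Eq. (16) have bounded second moments, so the restriction to $\Omega$ can be ignored when taking expectations.

### A.4 Bias of the Bayesian mean

The expectations of the three explicit terms in Eq. (16) are integrals, over $[-T,T]$ or its square, of quantities $\mathbb E[\psi(S)X]$ and $\mathbb E[\psi(S)XY]$. Here $X=R(u)$ and $Y=R(w)$, and $\psi$ and its first three derivatives are bounded uniformly in $u$ and $w$.

We use Lindeberg's method. Let $X_i$ and $Y_i$ be the centered versions of $\rho_i(u)$ and $\rho_i(w)$. We replace the vectors $(s_i,X_i,Y_i)$, one at a time, by independent centered Gaussian vectors with the same covariances. Terms up to second order cancel. Up to bounded factors, the third-order remainders are

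$$
s_i^3X,\quad s_i^3XY,\quad s_i^2X_iY,\quad s_i^2Y_iX,\quad s_i^2X_i,\quad s_iX_iY_i,
$$

with $X$ and $Y$ evaluated at intermediate points of the partly replaced sums. In every $L^p$, the increments are $\tilde O(\nu)$, while $X$ and $Y$ are $\tilde O(\delta)$, by Rosenthal's inequality and Eq. (13). The first four types of terms thus contribute $\tilde O(n\nu^3\delta)$ in total. The last two contribute $\tilde O(\nu^2)\sum_i\|X_i\|_2=\tilde O(\nu^2\sqrt n\,\delta)$. The replacement therefore costs $\tilde O(\nu\delta)$.

After the replacement we may take $S=Z_0$. Gaussian conditioning and Eq. (13) give

$$
\mathbb E[X|Z_0]=\bar R(u)+\sigma(u)Z_0,\qquad
\mathbb E[XY|Z_0]=\Sigma(u,w)+(1+Z_0^2)\,\tilde O\big((\delta^2+\nu)^2\big).
$$

We write $\simeq$ for equality up to $\tilde O(\delta^3+\nu\delta)$. Equation (16) gives

$$
\mathbb Em\simeq\mathbb E\Big[Z_1\Big(\bar R(U_1)+\sigma(U_1)Z_0+\tfrac12\Sigma(U_1,U_1)-\Sigma(U_1,U_2)\Big)\Big].
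$$

Values $|U_j|>T$ contribute negligibly, here and below. Substituting Eq. (12), and using $\mathbb EZ_1U_1=1$ and $\mathbb EZ_1U_1^3=6$, we find

$$
\mathbb Em\simeq\nu\frac{\pi'}{\pi}-\tau-\mathbb E\big[Z_1^2\sigma(U_1)\big]-\mathbb E\big[Z_1\Sigma(U_1,U_2)\big]. \tag{17}
$$

On the other hand, Eq. (11) gives

$$
\mathbb E\big[Z_1V(U_1,U_2)\big]=\mathbb E\big[(1+Z_0Z_1)\,\sigma(U_1)\big]+\mathbb E\big[Z_1\Sigma(U_1,U_2)\big].
$$

Given $U_1$, both $1+Z_0Z_1$ and $Z_1^2$ have conditional mean $U_1^2/4+1/2$. The last two terms of Eq. (17) therefore equal $-\mathbb E[Z_1V(U_1,U_2)]$.

Since $U_2$ is independent of $Z_1$, this quantity is $\mathcal B[G]$, where $G(u,w)=V(u,u)+V(w,w)-2V(u,w)$ is the variance in Eq. (10). By Eqs. (3) and (10), $\mathcal B[D_\nu]\simeq\mathcal B[G]-\tau$. Thus

$$
\mathbb Em\simeq\nu\,\pi'/\pi+\mathcal B[D_\nu].
$$

Multiplying by $\nu$, and taking $\eta$ small enough, proves Eq. (5).

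### A.5 Comparison with the Fisher information

For a function $\xi$ with values in a Hilbert space, let

$$
Q[\xi](y,z)=\frac12\int_y^z\!\!\int_y^z|\xi(s)-\xi(t)|^2\,ds\,dt=(z-y)\int_y^z|\xi|^2-\Big|\int_y^z\xi\Big|^2 . \tag{18}
$$

Take $\xi(s)=\big(L_i'(s)\sqrt{f_i(\cdot|s)}\big)_{i\le n}$, in the direct sum of the $L^2$ spaces. Then $|\xi|^2=I$ and $|\int_y^z\xi|^2=D(y,z)$, so that

$$
\Delta(y,z):=(z-y)\int_y^zI-D(y,z)=Q[\xi](y,z).
$$

By (A3), in the coordinates $(u,w)$ the term $(z-y)\int_y^zI$ equals

$$
(u-w)^2+\tfrac12\nu^3I'(x)(u+w)(u-w)^2+O\big(\nu^2(|u|+|w|)^4\big).
$$

Equations (3) and (5) then give

$$
b^*(x)-b(x)=-\nu\,\mathcal B[\Delta_\nu]+O(\mathcal R_n). \tag{19}
$$

By (A1) and Minkowski's inequality, the $L^2$ norm of $M_i\big(\sqrt{f_i(\cdot|s)}-\sqrt{f_i(\cdot|t)}\big)$ is at most $\frac12\sqrt{C_4}\,|s-t|$. With Eq. (2), this shows that $|\xi(s)-\xi(t)|^2\le Cn|s-t|^{2\alpha}$. Hence $0\le\Delta_\nu\le C\delta^2|u-w|^{2+2\alpha}$, and $\nu\mathcal B[\Delta_\nu]=O(n^{-1/2-\alpha})$. For small $\varepsilon$ we have $\mathcal R_n=o(n^{-1/2-\alpha})$. This completes the proof of Theorem 1. ∎

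### A.6 The average bias

Under the joint distribution of the stimulus and the signals, $\mathbb E[\phi(\hat x)(\hat x-x)]=0$. We expand $\phi(\hat x)$ around $x$, and use Eq. (15) and the limit $\mathbb Em^2\to1$. This gives

$$
\int\phi\,\pi\,b^*=-\int\phi'\,\frac\pi I+o(1/n).
$$

Since $(\pi/I)'=\pi b$, an integration by parts yields Eq. (7).

## B Codes with a prescribed Fisher information

Suppose that the angles in Eq. (6) are Hölder continuous with exponent $\alpha$. For one signal, with neural responses $r_j$, the score is $\sum_j\mu_j'(r_j-\mu_j)$ in the Gaussian case, and $\sum_j\mu_j'(2r_j/\mu_j-\mu_j/2)$ in the Poisson case. Its variance is $|\mu'|^2=I_1$. Its supremum and its Hölder constant are at most $C(1+|r|)$. Thus (A1), (A3) and Eq. (2) hold. In both cases,

$$
D(y,z)=8n\Big(1-e^{-|\mu(y)-\mu(z)|^2/8}\Big).
$$

Each $\mu_j'$ is bounded below by a positive constant, so (A2) holds, and the code is of class $\alpha$.

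The last equation also gives $\Delta=nQ[\mu']+O(n|y-z|^4)$. Moreover,

$$
|\mu'(s)-\mu'(t)|^2=\Big(\sqrt{I_1(s)}-\sqrt{I_1(t)}\Big)^2+\frac{2\sqrt{I_1(s)I_1(t)}}{d}\sum_j\big(1-\cos(\theta_j(s)-\theta_j(t))\big).
$$

For $y$ and $z$ within a distance $h$ of $x$, it follows that

$$
\Delta=\frac{I(x)}{d}\,Q[\theta]+n\,O\big(h^4+h^{3+2\alpha}+h^{2+4\alpha}\big).
$$

The error contributes $O(\nu^3+\nu^2\delta^2+\nu\delta^4)=O(\mathcal R_n)$ to Eq. (19). Therefore

$$
b^*(x)-b(x)=-\frac1{d\,\nu}\,\mathcal B\big[Q[\theta]_\nu\big]+O(\mathcal R_n). \tag{20}
$$

## C The bias can be arbitrary

We prove Theorem 2 with $d=10$. Let $g=10\,I_1(\beta-b_1)$.

### C.1 Construction of the angles

We first choose functions $g_k$, constant on dyadic intervals of length $2^{-k}$, such that $|g_k|\le k$ and, almost everywhere,

$$
g_k\to g\qquad\text{and}\qquad\sum_k|g_{k+1}-g_k|<\infty. \tag{21}
$$

To obtain them, take for each $j$ a dyadic step function that is within $2^{-j}$ of $g$ outside a set of measure $2^{-j}$. Start the sequence with the zero function, and repeat each term until the next one meets the two constraints. The Borel–Cantelli lemma gives Eq. (21).

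For $k\ge k_0\ge3$, let

$$
q_k=2^{-k^2},\qquad \lambda_k=2^{k^2+4k},\qquad h_k=q_k/k^3 .
$$

Let $\chi_k$ be a smooth function on $[-\frac12,\frac12]$ that vanishes near the endpoints, equals $t$ for $|t|\le\frac12-k^{-2}$, and satisfies $|\chi_k|\le\frac12$ and $|\chi_k'|\le Ck^2$. We divide $[0,1]$ into cells of length $q_k/k$, on each of which $g_k$ is constant. On the cell with center $s_0$, we define the sawtooth

$$
W_k(s)=q_k+g_k(s_0)\,\frac{q_k}k\,\chi_k\Big(\frac{k(s-s_0)}{q_k}\Big).
$$

This function is smooth, with $q_k/2\le W_k\le3q_k/2$ and $|W_k'|\le Ck^3$. For $x$ outside a set of measure $4/k^2$,

$$
W_k\text{ is affine on }[x-h_k,x+h_k],\text{ with slope }g_k(x). \tag{22}
$$

We call $x\in(0,1)$ *typical* if Eq. (21) holds at $x$ and Eq. (22) holds for all $k$ beyond some $k_1(x)$. By the Borel–Cantelli lemma, almost every $x$ is typical.

Since $W_k-W_{k+1}\ge q_k/4$, we can define smooth amplitudes and spirals,

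$$
a_k=\sqrt{W_k-W_{k+1}},\qquad \zeta_k(s)=a_k(s)\,e^{\mathrm i\lambda_ks}.
$$

They satisfy

$$
a_k\le2q_k^{1/2},\qquad |a_k'|\le Ck^3q_k^{-1/2},\qquad |\zeta_k'|\le Cq_k^{1/2}\lambda_k . \tag{23}
$$

Identifying $\mathbb R^{10}$ with $\mathbb C^5$, with standard basis $e_0,\dots,e_4$, we set

$$
\theta=\sum_{k\ge k_0}\zeta_k\,e_{k\bmod5}.
$$

The angles are as small as desired if $k_0$ is large. By Eq. (23), their Hölder constant with exponent $\alpha$ is at most $C\sum_kq_k^{1/2}\lambda_k^\alpha$, which is finite for every $\alpha<1/2$.

### C.2 Asymmetry of the code

**Lemma.** *At a typical $x$, as $h=\max(|u|,|w|)\to0$,*

$$
Q[\theta](x+u,x+w)-Q[\theta](x-u,x-w)=g(x)(u+w)(u-w)^2+o(h^3). \tag{24}
$$

*Proof.* All the stimuli below lie in $[x-h,x+h]$. Define $K$ by $h_{K+1}<h\le h_K$. Then $K\to\infty$ and $q_K\le CK^34^Kh$.

*Cross terms.* Two spirals $k<l$ interact in $Q[\theta]$ only if they share a coordinate, which requires $l\ge k+5$. By Eq. (23), their cross term is at most

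$$
Ch^3\,q_k^{1/2}\lambda_k\,q_l^{1/2}\min(1,\lambda_lh).
$$

We have $q_k^{1/2}\lambda_k\sum_{l\ge k+5}q_l^{1/2}\le C2^{-k}$, which is summable. By dominated convergence, $Q[\theta]=\sum_kQ[\zeta_k]+o(h^3)$.

*Fine spirals, $k\ge K$.* The squared amplitudes telescope, so Eq. (18) gives

$$
\sum_{k\ge K}Q[\zeta_k](y,z)=(z-y)\int_y^zW_K-\sum_{k\ge K}\Big|\int_y^z\zeta_k\Big|^2 .
$$

An integration by parts and Eq. (23) give $|\int_y^z\zeta_k|\le C2^{-4k}\big(q_k^{3/2}+hk^3q_k^{1/2}\big)$. The last sum is thus at most

$$
C2^{-8K}\big(q_K^3+h^2K^6q_K\big)\le CK^92^{-2K}h^3=o(h^3).
$$

By Eq. (22), at $(y,z)=(x+u,x+w)$ the first term equals $(u-w)^2\big(W_K(x)+\frac12g_K(x)(u+w)\big)$. Since $g_K(x)\to g(x)$, the fine spirals contribute the right-hand side of Eq. (24).

*Coarse spirals, $k<K$.* For each fixed $k$, $Q[\zeta_k]=O(h^4)$. This disposes of the finitely many $k<k_1(x)$. For $k_1(x)\le k<K$, the function $a_k^2$ is affine on $[x-h,x+h]$, with slope $g_k(x)-g_{k+1}(x)$. As $a_k(s)a_k(t)$ lies between $a_k(s)^2$ and $a_k(t)^2$,

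$$
|\zeta_k(s)-\zeta_k(t)|^2=2a_k(x)^2\big(1-\cos\lambda_k(s-t)\big)+O\big(h\,|g_k(x)-g_{k+1}(x)|\big).
$$

The first term is unchanged by reflection about $x$. The contribution of the $k$-th spiral to Eq. (24), divided by $h^3$, is therefore at most $C|g_k(x)-g_{k+1}(x)|$. It also tends to zero for fixed $k$. By Eq. (21) and dominated convergence, the coarse spirals contribute $o(h^3)$. ∎

### C.3 Limit of the bias

Let $x$ be typical. By the lemma,

$$
\nu^{-3}\big(Q[\theta]_\nu(u,w)-Q[\theta]_\nu(-u,-w)\big)\to g(x)(u+w)(u-w)^2 .
$$

By the lemma and the boundedness of $Q[\theta]$, the left-hand side is at most $C(x)(|u|+|w|)^3$ in absolute value. Dominated convergence and Eq. (3) give $\nu^{-3}\mathcal B[Q[\theta]_\nu]\to-g(x)$.

We apply Eq. (20) with $\alpha=2/5$ and $\varepsilon<1/10$, so that $\mathcal R_n=o(1/n)$. Since $n\nu^2=1/I_1(x)$,

$$
n\,b^*(x)\to b_1(x)+\frac{g(x)}{10\,I_1(x)}=\beta(x).
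$$

The limit of the variance is given by Theorem 1. This proves Theorem 2. ∎

We now justify the statement on smooth codes in Section 3.2. Egorov's theorem provides an $n_0$ such that $|nb^*-\beta|\le\varepsilon/2$ for all $n\ge n_0$, outside a set of measure at most $\varepsilon/2$. Truncating the series that defines $\theta$ gives infinitely differentiable transducers, which have the same Fisher information and converge uniformly to $\mu$.

For fixed $n$ and $x$, the Bayesian means of the truncated codes are bounded and converge pointwise in $r$, and the distributions of $r$ converge in total variation. Their biases thus converge to $b^*(x)$. A second application of Egorov's theorem, to the finitely many $n\le n_1$, gives the statement.

## D The error in the approximation cannot be reduced

We prove Theorem 3 with $d=1$. Let $t(s)=\int_0^s\sqrt{I_1}$, let $\omega_k=2^{k^2}$, and set

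$$
\theta(s)=\sum_{k\ge k_0}\omega_k^{-\alpha}\cos\big(\omega_kt(s)\big),
$$

with $k_0$ large enough that $|\theta|\le1/2$. Since $\sum_k\omega_k^{-\alpha}\min(2,\omega_kh)\le Ch^\alpha$, the code is of class $\alpha$.

Fix $x\in(0,1)$, take $n=\omega_k^2$, and let $\varphi_k=\omega_kt(x)$. Then $\omega_kt(x+\nu u)=\varphi_k+u+O(\nu u^2)$. In $\omega_k^\alpha\big(\theta(x+\nu u)-\theta(x)\big)$, the terms of index below $k$ contribute $O\big((\omega_{k-1}/\omega_k)^{1-\alpha}|u|\big)$, and those above $k$ contribute $O\big((\omega_k/\omega_{k+1})^\alpha\big)$. Thus, as $k\to\infty$,

$$
\omega_k^\alpha\big(\theta(x+\nu u)-\theta(x)\big)=\cos(\varphi_k+u)-\cos\varphi_k+o(1)(1+u^2),
$$

and therefore

$$
\mathcal B\big[Q[\theta]_\nu\big]=\nu^2n^{-\alpha}\Big(\mathcal B\big[Q[\cos(\varphi_k+\cdot)]\big]+o(1)\Big).
$$

By Eq. (18),

$$
Q[\cos(\varphi+\cdot)]=\cos^2\!\varphi\;Q[\cos]+\sin^2\!\varphi\;Q[\sin]-\sin(2\varphi)\,H,
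$$

where

$$
H(u,w)=\tfrac14(w-u)(\cos2u-\cos2w)+\tfrac12\sin2u+\tfrac12\sin2w-\sin(u+w).
$$

The functions $Q[\cos]$ and $Q[\sin]$ are even, so $\mathcal B$ vanishes on them. For $H$ we use Gaussian integration by parts in $Z_1$. The variances of $U_1$ and of $U_1+U_2$ are $2$ and $6$, which gives

$$
\mathbb E[Z_1H(U_1,U_2)]=2e^{-4}-e^{-3},\qquad
\mathbb E[Z_1H(0,U_1)]=\tfrac14+\tfrac{11}4e^{-4}-e^{-1}.
$$

Hence $\mathcal B[H]=\kappa$. As $\mathcal R_n=o(n^{-1/2-\alpha})$ for small $\varepsilon$, Eq. (20) yields, along $n=\omega_k^2$,

$$
n^{1/2+\alpha}\big(b^*(x)-b(x)\big)=\frac{\kappa\,\sin\big(2\omega_kt(x)\big)}{\sqrt{I_1(x)}}+o(1).
$$

Weyl's theorem [18] states that, for distinct integers $\omega_k$, the sequence $\omega_ky$ is equidistributed modulo one for almost every $y$. Since $t$ is a diffeomorphism onto its image, the sine has upper limit $1$ and lower limit $-1$ for almost every $x$. This proves Theorem 3. ∎
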